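# Global Convergence of Iterative Robust Kernel Principal Component Analysis with Projection Residuals

Claude

*Autonomous unpublished manuscript*

## Abstract

The iterative robust kernel principal component analysis (rKPCA) of Huang and Yeh is a Hebbian rule whose weights depend on the current estimate. Its convergence theorem assumes a finite kernel basis and simple eigenvalues, and the proof holds the weighted covariance fixed. We analyze the coupled recursion in any separable Hilbert space, computing the weights from the distance to the current affine subspace. We assume bounded features of sufficient rank, an analytic, increasing and concave loss, and empirical moments that converge at a polynomial rate. The learning rate is $c/t$, started late enough for the conditioning of the initial value. Then the mean and the subspace converge in norm from every such initial value. Outside a Gaussian null set of initial values, the columns approach the leading eigenspaces of the limiting weighted covariance in order, and the limit is second-order stationary. No eigengap, noise excitation or compactness of the trajectory is assumed. For independent, identically distributed data and a nondegenerate limit, the error is $O(\sqrt{\log\log t/t})$ if $c$ exceeds a threshold determined by that limit. With the other residual formula of Huang and Yeh, we show that their theorem is false.

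**Keywords:** Kernel principal component analysis, robust estimation, Hebbian learning, Łojasiewicz inequality, saddle avoidance.

## 1. Introduction

Kernel principal component analysis (KPCA) fits a low-dimensional affine subspace to data mapped into a reproducing kernel Hilbert space [1]. Its batch form is expensive for large samples and reacts strongly to outliers. The kernel Hebbian algorithm [2], built on Sanger's rule [3], addresses the first problem. Reweighting observations by their residuals [4, 5, 6] addresses the second.

Huang and Yeh [7] combined the two ideas. Their main theorem asserts that, with a finite kernel basis, simple eigenvalues and a random start, the iterates converge almost surely to the leading eigenvectors of a weighted covariance. That covariance depends on the iterates through the weights, whereas the differential equation in their proof treats it as constant. This dependence can destroy both convergence and local stability.

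We prove a stronger theorem for the coupled recursion. We compute residuals by orthogonal projection, and we require bounded features, an analytic concave loss and a sufficiently small first step. The exact assumptions are in Section 3.1. Under them:

- The feature space may be infinite-dimensional, and the mean and the subspace converge in norm from every admissible initial value.
- If the initial mean and directions are both random, the leading eigenspaces are found in order, whatever the multiplicities.
- The data may be independent, cyclic or reshuffled.
- Boundedness of the iterates is proved, and convergence rates are obtained.

The word "global" refers to the initial value. We identify the limit as a global minimizer only for slightly contaminated elliptical data.

Section 2 reviews the algorithm and earlier results. Section 3 states the theorems. Section 4 gives two counterexamples and treats the elliptical model. Section 5 concludes, and the proofs are in the appendix.

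## 2. Related Previous Work

### 2.1. Robust Kernel Principal Component Analysis

Let $\mathcal H$ be a real separable Hilbert space and $G$ the law of a feature vector $h\in\mathcal H$. This covers both the full feature map and the finite kernel basis of [7]. We write $uv^\top$ for $u\otimes v$. Let $\theta=(\mu,P)$, where $\mu\in\mathcal H$ and $P$ is an orthogonal projection of finite rank, and put

$$P^\perp=I-P,\qquad x=h-\mu,\qquad z=\tfrac12\|P^\perp x\|^2 .$$

For a loss $\Psi$ with weight function $w=\Psi'$, define

$$F(\theta)=\mathrm E\,\Psi(z),\quad \kappa(\theta)=\mathrm E\,w(z),\quad m(\theta)=\mathrm E[w(z)x],\quad C(\theta)=\mathrm E[w(z)xx^\top].$$

The rKPCA of [6] minimizes $F$ over projections of rank $l$. The weights used in [7] are $1$, $e^{-\beta z}$ and $(1+e^{\beta(z-z_0)})^{-1}$.

We call $\theta$ *stationary* if $m(\theta)=0$ and $P^\perp C(\theta)P=0$. Then $\mu$ is the weighted mean, and the range of $P$ is invariant under the weighted covariance $C/\kappa$.

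### 2.2. Iterative Updating and Its Convergence

Let $\Gamma_t:\mathbb R^l\to\mathcal H$ have columns $\gamma_{t,1},\dots,\gamma_{t,l}$. With $x_t=h_t-\mu_t$ and $y_t=\Gamma_t^\top x_t$, the recursion of [7] is

$$\mu_{t+1}=\mu_t+\eta_tw(z_t)x_t,\qquad 
\Gamma_{t+1}=\Gamma_t+\eta_tw(z_t)\{x_ty_t^\top-\Gamma_t\,\mathcal{UT}(y_ty_t^\top)\}.\tag{1}$$

Here $\mathcal{UT}$ keeps the upper triangle, including the diagonal. Let $P_t$ be the projection onto the range of $\Gamma_t$. Up to a factor $\frac12$, equation (2) of [7] gives two expressions for the residual:

$$z_t=\tfrac12\|P_t^\perp x_t\|^2=\tfrac12\{\|x_t\|^2-y_t^\top(\Gamma_t^\top\Gamma_t)^{-1}y_t\},\tag{2}$$

$$z_t=\tfrac12\{\|x_t\|^2-\|y_t\|^2\}.\tag{3}$$

They agree for orthonormal columns, but (1) does not preserve orthonormality. We use (2) except in Proposition 1.

We know of no later convergence proof for (1) with nonconstant weights. Lokere and Fossaceca [8] cite [7] as the existing guarantee and give no theorem for their own variant. Guarantees for other robust PCA methods concern different estimators and models. Examples are the median covariation matrix [9], filtering [10] and batch reweighted least squares [11].

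Our proof draws on three lines of general theory.

- Tadić [12] uses the Łojasiewicz inequality to prove that bounded stochastic gradient sequences in finite dimension converge. We follow this strategy. However, (1) is not a gradient recursion in $(\mu,\Gamma)$, and bounded sets of $\mathcal H$ need not be precompact.
- The Łojasiewicz–Simon inequality [13, 14] holds near a critical point with Fredholm Hessian. Here the Hessian need not be Fredholm, and columns could tend weakly to zero. Our main new tool, Lemma 3, is a one-sided inequality that covers both situations.
- Classical saddle avoidance needs noise in the unstable directions [15]. Qiu, Ma, Milzarek and Zhang [16] removed this requirement by a pathwise argument; see also [17]. We use the same principle, with a direct cone argument for compact sets of equilibria in Hilbert space.

The comparison with an averaged flow follows standard stochastic approximation methods [18, 19].

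## 3. Iterative Robust KPCA and Its Global Convergence

### 3.1. Formulation

Fix $D>0$, $c>0$, $b\ge3$ and $1\le l<\dim\mathcal H$. Let $\mathbb B=\{h:\|h\|\le D/2\}$. We run (1)–(2) with $\eta_t=c/t$ for $t\ge t_0$, from an initial value $(\mu_{t_0},\Gamma_{t_0})$ in

$$\mathcal O_b=\{(\mu,\Gamma):\ \|\mu\|<D/2,\ \ b^{-1}I\prec\Gamma^\top\Gamma\prec bI\}.$$

Every $\Gamma$ of full rank meets this condition for some $b$. We assume the following.

**(A1)** $\Psi$ is real analytic near $[0,D^2/2]$, and $w>0$, $w'\le0$ on this interval.

**(A2)** $G$ is supported in $\mathbb B$, and its covariance has rank at least $l$.

**(A3)** All $h_t$ lie in $\mathbb B$. With $\hat h=(1,\|h\|^2,h)\in\mathbb R^2\oplus\mathcal H$, there are $A,\varepsilon>0$ such that, in the Hilbert tensor norm,

$$\Big\|\sum_{t=t_0}^n\big(\hat h_t^{\otimes k}-\mathrm E\,\hat h^{\otimes k}\big)\Big\|\le A^kn^{1-\varepsilon}\qquad(k\ge1,\ n\ge t_0).$$

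All three losses of [7] satisfy (A1). Condition (A3) concerns a single data sequence.

**Property 1.** *Condition (A3) holds almost surely for i.i.d. data with law $G$. If $G$ is the empirical law of a finite sample, it holds for repeated passes through that sample, each in any order.*

A *Lipschitz hypersurface* is a set $\{u+\varphi(u)v:u\perp v\}$, with $v\ne0$ and $\varphi$ real and Lipschitz. We call a set *thin* if countably many such hypersurfaces cover it. Thin sets are null for every nondegenerate Gaussian measure. Indeed, a line whose direction is close to $v$ meets the hypersurface at most once, and we can disintegrate along such a direction in the dense Cameron–Martin space. In finite dimension, thin sets are Lebesgue null.

Finally we describe the Hessian. Let $\theta_*=(\mu_*,P_*)$ be stationary, with range $V$ of dimension $k$. Choose an orthonormal basis $Q_*$ of $V$ with $C(\theta_*)Q_*=Q_*\Lambda$ and $\Lambda$ diagonal. Nearby pairs have coordinates $\nu\in V^\perp$, $B:\mathbb R^k\to V^\perp$ and $\xi\in\mathbb R^k$, defined by

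$$\mu=\mu_*+\nu+(Q_*+B)\xi,\qquad \operatorname{range}P=\operatorname{range}(Q_*+B).\tag{4}$$

With $r=P_*^\perp(h-\mu_*)$ and $y=Q_*^\top(h-\mu_*)$, the residual is

$$z=\tfrac12\big\langle r-\nu-By,\ (I+BB^\top)^{-1}(r-\nu-By)\big\rangle .$$

Thus $F$ does not depend on $\xi$. It is analytic in $(\nu,B)$, because $\Psi(z)$ has a bounded holomorphic extension to a ball independent of $h\in\mathbb B$. Expanding to second order shows that its Hessian $\mathsf S$ at $0$ has the quadratic form

$$\kappa\|\nu\|^2+\operatorname{tr}(B\Lambda B^\top)-\operatorname{tr}(B^\top CB)+\mathrm E\big[w'(z)\langle r,\nu+By\rangle^2\big].\tag{5}$$

The last two terms define compact operators. Hence $\mathsf S$ is Fredholm of index zero when $\Lambda\succ0$.

### 3.2. Global Convergence

In the following theorems, (A1)–(A3) hold and $t_0\ge t_*$. The threshold $t_*$, given by Lemma 1, depends only on $\Psi,D,l,b,c$. It does not depend on $G$, the data or the dimension.

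**Theorem 1 (Convergence of the mean and the subspace).** *For every initial value in $\mathcal O_b$, the iterates are bounded and $\Gamma_t$ keeps rank $l$. There are a stationary pair $\theta_\infty=(\mu_\infty,P_\infty)$ and $q>0$ such that*

$$\|\mu_t-\mu_\infty\|+\|P_t-P_\infty\|=O((\log t)^{-q}).$$

Let $C_\infty=C(\theta_\infty)$.

**Theorem 2 (Convergence to the leading components).** *For each data sequence there is a thin set such that the following holds for all initial values in $\mathcal O_b$ outside it. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $C_\infty$, counted with multiplicity.*

1. *The Hessian at $\theta_\infty$ satisfies $\mathsf S\succeq0$, and $\lambda_l>0$.*
2. *$\Gamma_t^\top\Gamma_t\to I$. For each $k\le l$, the distance from $\gamma_{t,k}$ to the unit sphere of $\ker(C_\infty-\lambda_kI)$ tends to zero. If $\lambda_k$ is simple, $\gamma_{t,k}$ converges in norm.*
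3. *For unit eigenvectors $u\in\operatorname{range}P_\infty$ and $v\in\ker P_\infty$ with eigenvalues $\lambda_l$ and $\lambda_{l+1}$,*
$$\lambda_l-\lambda_{l+1}\ge\mathrm E\big[|w'(z)|\langle x,u\rangle^2\langle x,v\rangle^2\big],$$
*where $x$ and $z$ are evaluated at $\theta_\infty$.*

*In particular, these conclusions hold almost surely if the initial value lies in $\mathcal O_b$, is independent of the data, and has a density with respect to a nondegenerate Gaussian measure on $\mathcal H^{l+1}$.*

Part 3 shows that reweighting itself opens an eigengap whenever the expectation is nonzero.

**Theorem 3 (Rate at a nondegenerate limit).** *Consider a trajectory for which the conclusions of Theorem 2 hold and $\ker\mathsf S=\{0\}$. Let $\sigma>0$ be the smallest of $\kappa(\theta_\infty)$, $\inf\operatorname{spec}\mathsf S$, $\lambda_l$ and the positive differences among $\lambda_1,\dots,\lambda_l$. Then $\Gamma_t$ converges in norm, whatever the multiplicities, and*

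$$\|\mu_t-\mu_\infty\|+\|\Gamma_t-\Gamma_\infty\|=O(t^{-q})$$

*for some $q>0$. For i.i.d. data independent of the initial value, almost every such trajectory has error*

$$O\Big(t^{-c\sigma'}+\sqrt{\log\log t/t}\Big)\qquad\text{for every }\sigma'<\sigma .$$

When $c\sigma>1/2$, the rate is $\sqrt{\log\log t/t}$. This order cannot be improved in general. For $w=1$ and $c=1$, $\mu_t$ is the sample mean up to $O(1/t)$, and the law of the iterated logarithm applies.

## 4. Examples

**Example 1 (The residual formula matters).** Let $\mathcal H=\mathbb R^3$ and $w(z)=e^{-2z}$, and let the data be i.i.d. uniform on the four points $(\pm2,\pm1,0)$. These are features of the linear kernel with the standard basis. Take $l=2$.

Suppose that $\mu$ is the weighted mean and $\Gamma$ lists the two leading orthonormal eigenvectors of the weighted covariance in order. Then the fitted plane contains the data, so all weights equal one. Hence

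$$\mu=0,\qquad C=\operatorname{diag}(4,1,0),\qquad\Gamma=(\pm e_1,\pm e_2).\tag{6}$$

The eigenvalues are simple, so [7] predicts convergence to (6). With residual (2) and $t_0\ge t_*$, Theorem 2 confirms this. With residual (3), the prediction fails.

**Proposition 1.** *In this example, run (1) with residual (3), any $c>0$ and any $t_0\ge1$. The points (6) are linearly unstable for the averaged equation. If the initial pair has a Lebesgue density and is independent of the data, the probability of converging to one of them is zero.*

**Example 2 (A leading eigenvector can be unstable).** Keep these data and weights, but take $l=1$ and residual (2). At $\mu=0$, $\gamma=e_1$, all weights equal $e^{-1}$. Thus $\mu$ is the weighted mean and $\gamma$ is the simple leading eigenvector of $C$. Yet (5) equals $-e^{-1}$ at $\nu=e_2$, $B=0$. By Theorem 2, this solution attracts only a thin subset of $\mathcal O_b$.

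**Example 3 (Contaminated elliptical data).** Let $\dim\mathcal H<\infty$. Let $G_0$, supported in $\mathbb B$, be the law of $\Sigma^{1/2}u$, where the density of $u$ is a nonincreasing function of $\|u\|$. Suppose that $\Sigma\succ0$ has eigenvalues $s_1>\dots>s_l>s_{l+1}\ge\cdots$ and unit eigenvectors $e_1,e_2,\dots$.

**Proposition 2.** *For each $\Psi$ satisfying (A1) there is $\alpha_0>0$ with the following property. Let $G=(1-\alpha)G_0+\alpha G_1$, where $0\le\alpha\le\alpha_0$ and $G_1$ is any law on $\mathbb B$. In the setting of Theorem 2, outside a thin set of initial values, $\theta_\infty$ is one deterministic pair. It minimizes $F$ over all rank-$l$ pairs with $\mu\in\mathbb B$, and $\mathsf S\succ0$. Moreover, $\mu_\infty=O(\alpha)$ and $\lim_t\gamma_{t,k}=\pm e_k+O(\alpha)$, uniformly in $G_1$.*

## 5. Conclusion

Under (A1)–(A3), with projection residuals and a small first step, the iterative rKPCA needs neither a finite kernel basis nor simple eigenvalues. From almost every admissible start it finds the ordered leading eigenspaces of its own limiting weighted covariance.

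Three cases are not settled. Our theorems do not cover an arbitrary first step, such as $\eta_1=1$. The almost sure statement randomizes the initial mean as well as the directions. Finally, if $\mathsf S$ is singular and an eigenvalue is also repeated, we prove that the corresponding columns approach their eigenspace, but not that they converge within it.

## 6. Appendix: Proofs

The letter $K$ denotes a positive constant that may change from line to line. We use two published results.

**(P)** [20, Theorem 3.5] If a Hilbert-space martingale $M_j$ starts at zero and its increments are bounded in norm by constants $b_j$, then $\Pr(\sup_j\|M_j\|\ge u)\le2\exp\{-u^2/(2\sum b_j^2)\}$.

**(LS)** [14] Let $\phi$ be real analytic near $0$ in a Hilbert space, with $\nabla\phi(0)=0$ and $\nabla^2\phi(0)$ Fredholm of index zero. Then $|\phi-\phi(0)|^\vartheta\le K\|\nabla\phi\|$ near $0$, for some $\vartheta\in[1/2,1)$.

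### 6.1. Preliminary Estimates

*Proof of Property 1.* Let $L=\sup_{\mathbb B}\|\hat h\|$. By (P), the norm in (A3) exceeds $2L^kkn^{3/4}$ with probability at most $2e^{-k^2\sqrt n/2}$. This is summable over $(k,n)$. Apply the Borel–Cantelli lemma and enlarge $A$ to absorb the finitely many exceptions. For repeated passes, each complete pass contributes zero. ∎

**Lemma 1.** *There are $t_*$ and $K$, depending only on $\Psi,D,l,b,c$, such that for $t_0\ge t_*$ every trajectory from $\mathcal O_b$ satisfies*

$$\mu_t\in\mathbb B,\qquad\|\Gamma_t\|^2\le b,\qquad\|(\Gamma_t^\top\Gamma_t)^{-1}\|\le K(1+\log(t/t_0))^{2l}.$$

*Each update map has an invertible derivative along the trajectory.*

*Proof.* We drop the index $t$, mark updated values by $+$, and put $a=\eta_tw(z_t)$. Choose $t_*$ so that $a\le1$ and $2labD^2\le1$. Then $\mu^+\in\mathbb B$ by convexity.

*Step 1: Upper bound.* Put $W=\Gamma\Gamma^\top$, $r_k=x-\sum_{j\le k}y_j\gamma_j$ and $S=\sum_ky_k^2\gamma_k\gamma_k^\top$. Assume $N=bI-W\succeq0$. We have $\gamma_k^+=\gamma_k+ay_kr_k$ and $y_k\gamma_k=r_{k-1}-r_k$. Telescoping gives

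$$W^+=W+a(xx^\top-r_lr_l^\top-S)+a^2\sum_ky_k^2r_kr_k^\top .$$

Since $r_kr_k^\top\preceq2xx^\top+2lS$ and $2la\|y\|^2\le1$, the last term is at most $a(xx^\top+S)$. Hence $N^+\succeq N+ar_lr_l^\top-2axx^\top$. Substitute $r_l=Nx-(b-1)x$ and put $Y=I-a(b-1)xx^\top$. Then

$$N^+\succeq YNY+aNxx^\top N+a\{(b-1)^2(1-a\,x^\top Nx)-2\}xx^\top\succeq0,$$

because $a\,x^\top Nx\le1/2$ and $b\ge3$.

*Step 2: Lower bound.* Put $\Xi=(\Gamma^\top\Gamma)^{-1}$ and $U=\mathcal{UT}(yy^\top)$. As long as $\|\Xi\|\le t^{1/3}$, a Neumann expansion shows, for large $t_*$, that $\Xi^+$ exists and

$$\Xi^+=\Xi+a(-2\Xi yy^\top\Xi+U\Xi+\Xi U^\top)+O\big(a^2(1+\|\Xi\|)^3\big).$$

The remainder is $O(1/t)$. The $k$th diagonal entry of the bracket is

$$-2(\Xi y)_k^2+2y_k(\Xi y)_k-2y_k\sum_{j<k}y_j\Xi_{jk}\le\tfrac12y_k^2+K\sum_{j<k}\sqrt{\Xi_{jj}\Xi_{kk}} .$$

Therefore $u_k=\sqrt{1+\Xi_{kk}}$ satisfies $u_k^+\le u_k+(K/t)(1+\sum_{j<k}u_j)$. Induction on $k$ gives $u_k\le K(1+\log(t/t_0))^k$, with $K$ independent of $t_0$. This holds up to and including the first time at which $\|\Xi\|>t^{1/3}$. Since

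$$\sup_{t\ge t_0}t^{-1/3}(1+\log(t/t_0))^{2l}=O(t_0^{-1/3}),$$

there is no such time when $t_*$ is large.

Finally, the derivative of the update differs from the identity by at most $K(1+\|\Xi\|)^2/t\le Kt^{-1/3}$. This is less than one for large $t_*$. ∎

Write $\Gamma=QR$, with $Q^\top Q=I$ and $R$ upper triangular with positive diagonal, and put $p=(\mu,Q,R)$. For a square matrix $M$, let $\operatorname{sk}M$ be its strictly lower triangle minus the transpose of that triangle. With $X=w(z)xx^\top$ and $M=Q^\top XQ$, define $f(p,h)=(\dot\mu,\dot Q,\dot R)$ by

$$\dot\mu=w(z)x,\quad \dot Q=(I-QQ^\top)XQ+Q\operatorname{sk}M,\quad \dot R=(M-\operatorname{sk}M)R-R\,\mathcal{UT}(R^\top MR).\tag{7}$$

Here $Q^\top\dot Q$ is skew, $\dot R$ is upper triangular, and $\dot QR+Q\dot R$ equals $\dot\Gamma:=X\Gamma-\Gamma\,\mathcal{UT}(\Gamma^\top X\Gamma)$. So (7) is the direction of (1) in these coordinates.

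Using $z=\frac12(\|x\|^2-\|Q^\top x\|^2)$, we extend $f$ to a uniform neighborhood $\mathcal N$ of

$$\mathcal B=\{p:\ \mu\in\mathbb B,\ Q^\top Q=I,\ R\text{ upper triangular},\ \|R\|^2\le b\}$$

in the ambient Hilbert space. We take $\mathcal N$ so small that $z$ stays in a compact interval on which $w$ is analytic and positive. Each derivative of $f$ in $p$ is then bounded on $\mathcal N$, including where $R$ is singular.

Let $\Phi_\tau$ be the local flow of $\bar f=\mathrm Ef(\cdot,h)$. It preserves the conditions $\mu\in\mathbb B$ and $Q^\top Q=I$. Put $T=c\log2$, $\Phi=\Phi_T$ and $p^{(n)}=p_{2^n}$.

**Lemma 2.** *After decreasing $\varepsilon>0$, put $\epsilon_n=2^{-\varepsilon n}$. For large $n$, uniformly over trajectories $p,\tilde p$ from $\mathcal O_b$ driven by the same data,*

$$\max_{2^n\le t\le2^{n+1}}\|p_t-\Phi_{c\log(t/2^n)}(p^{(n)})\|\le K\epsilon_n,\tag{8}$$

$$\|(\tilde p^{(n+1)}-p^{(n+1)})-(\Phi\tilde p^{(n)}-\Phi p^{(n)})\|\le K\epsilon_n\|\tilde p^{(n)}-p^{(n)}\|.\tag{9}$$

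*For i.i.d. data and an independent initial value, (8) holds almost surely for large $n$ with $\epsilon_n$ replaced by $2^{-n/2}\sqrt{\log n}$.*

*Proof. Step 1: One update.* We have $\Gamma^+=(Q+\eta_t\dot\Gamma R^{-1})R$. The Gram–Schmidt map has bounded derivatives on a uniform neighborhood of the orthonormal frames. On states obeying Lemma 1 at time $t$, the size and Lipschitz constant of $\dot\Gamma R^{-1}$ are at most polynomial in $\log t$. Taylor's formula gives

$$p_{t+1}=p_t+\eta_tf(p_t,h_t)+e_t(p_t),$$

where $e_t$ has size and Lipschitz constant $O(t^{-3/2})$ on those states.

*Step 2: Uniform averaging.* For $j\le2$, evaluate $D_p^jf(p,h)$ on unit vectors and pair it with a unit vector. The result has the form $\sum_{i\le j}w^{(i)}(z)\pi_i$. Both $z$ and the $\pi_i$ are sums of boundedly many products, of bounded length, of uniformly bounded linear functionals of $\hat h$.

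By analyticity, the Chebyshev truncation of $w^{(i)}$ at degree $k$ has error at most $Ke^{-k/K}$. The absolute values of its monomial coefficients sum to at most $K^k$. Hence (A3) gives

$$\Big\|\sum_{t=t_0}^n\big(f(\cdot,h_t)-\bar f\big)\Big\|_{C^2(\mathcal N)}\le Kne^{-k/K}+K^kn^{1-\varepsilon}.$$

Take $k$ to be a small multiple of $\log n$, rounded up. The right side becomes $O(n^{1-\varepsilon})$ for a smaller $\varepsilon\in(0,1/2)$. By Abel summation,

$$\zeta_t=\sum_{j\ge t}\eta_j\big(f(\cdot,h_j)-\bar f\big)\quad\text{satisfies}\quad\|\zeta_t\|_{C^2(\mathcal N)}\le Kt^{-\varepsilon}.$$

*Step 3: One block.* Let $s=2^n\le t\le2s$. Then $p_t=p_s+\sum_{j=s}^{t-1}\eta_j\bar f(p_j)+\mathcal R_t$, where

$$\mathcal R_t=\zeta_s(p_s)-\zeta_t(p_t)+\sum_{j=s}^{t-1}\{\zeta_{j+1}(p_{j+1})-\zeta_{j+1}(p_j)+e_j(p_j)\}=O(\epsilon_n).$$

The sampled flow satisfies the same relation, with a remainder whose size and Lipschitz constant are $O(1/s)$. Gronwall's inequality proves (8), and shows that the flow stays in $\mathcal N$ for time $T$.

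If $\|\tilde p_s-p_s\|$ exceeds a small fixed constant, (9) follows from (8). Otherwise we use the inequality

$$\|\phi(\tilde u)-\phi(u)-\phi(\tilde v)+\phi(v)\|\le K\|\phi\|_{C^2}\big\{\|\tilde u-u-\tilde v+v\|+(\|u-v\|+\|\tilde u-\tilde v\|)\|\tilde v-v\|\big\},$$

valid when the convex hull of the four points lies in $\mathcal N$. The increment at step $j$ has Lipschitz constant $K/j$, so $\|\tilde p_j-p_j\|\le K\|\tilde p_s-p_s\|$ in the block. Taking $\phi=\zeta_{j+1}$ gives $\|\tilde{\mathcal R}_t-\mathcal R_t\|\le K\epsilon_n\|\tilde p_s-p_s\|$. Taking $\phi=\bar f$ and using (8) and Gronwall's inequality gives (9).

For i.i.d. data, $\sum_{j=s}^{t-1}\eta_j(f(p_j,h_j)-\bar f(p_j))$ is a martingale with increments $O(1/s)$. By (P) and Borel–Cantelli, its maximum over the block is $O(2^{-n/2}\sqrt{\log n})$. The terms $e_j$ sum to $O(2^{-n/2})$, and Gronwall's inequality applies as before. ∎

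### 6.2. Proof for Theorem 1

Along the flow, $\dot\mu=m$ and $\dot P=P^\perp CP+PCP^\perp$. Put

$$g(\theta)^2=\|P^\perp m\|^2+\|P^\perp CP\|_{HS}^2 .$$

Since $dF=-\langle P^\perp m,d\mu\rangle-\frac12\operatorname{tr}(C\,dP)$, we have $\|dF\|\le Kg$ and $\dot F=-g^2$. The pair $(P^\perp\mu,P)$ determines the weights and moves with speed at most $Kg$.

**Lemma 3 (One-sided gradient inequality).** *For every real $F_*$ there are $\delta,K>0$ and $\vartheta\in(1/2,1)$ such that*

$$(F(\theta)-F_*)^\vartheta\le Kg(\theta)$$

*whenever $\mu\in\mathbb B$, $\operatorname{rank}P=l$ and $F_*<F(\theta)<F_*+\delta$.*

*Proof.* If not, there are $\theta_n=(\mu_n,P_n)$, $n\ge3$, with

$$0<F(\theta_n)-F_*<1/n,\qquad n\,g(\theta_n)<(F(\theta_n)-F_*)^{1-1/n}.$$

In particular $g(\theta_n)\to0$. To reach a contradiction, it suffices to prove the inequality along a subsequence, with fixed $K$ and $\vartheta<1$.

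*Step 1: The moments converge.* Replace $\mu_n$ by $\mu_n+v_n$, where $v_n=P_nm(\theta_n)/\kappa(\theta_n)$. The weights, $F$ and $P^\perp m$ are unchanged, and $P^\perp CP$ changes by $-(P^\perp m)v_n^\top$. So $g$ changes by at most a constant factor in either direction. Now $P_nm(\theta_n)=0$, and $\mu_n$ is within $o(1)$ of the weighted mean, which lies in $\mathbb B$.

Along a subsequence, the weights converge weakly in $L^2(G)$. The maps sending $\omega\in L^2(G)$ to $\mathrm E\,\omega$, $\mathrm E[\omega h]$ and $\mathrm E[\omega hh^\top]$ are Hilbert–Schmidt, hence compact. Thus $\mu_n\to\mu_*\in\mathbb B$ and $C_n:=C(\theta_n)\to C_*$ in Hilbert–Schmidt norm.

*Step 2: Discard directions of vanishing variance.* Choose an orthonormal basis $q_{n,1},\dots,q_{n,l}$ of the range of $P_n$ that diagonalizes $P_nC_nP_n$, with eigenvalues $\lambda_{n,i}$. We may assume that these have positive limits for $i\le k$ and tend to zero for $i>k$, where $0\le k\le l$.

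For $i\le k$ we have $\lambda_{n,i}q_{n,i}=C_*q_{n,i}+o(1)$. Since $C_*$ is compact, these $q_{n,i}$ converge along a further subsequence. Let $P_n'$ be the projection onto their span. Then $\theta_n'=(\mu_n,P_n')$ converges to a pair $\theta_*$ of rank $k$. Put

$$\chi_n=\mathrm E\|(P_n-P_n')(h-\mu_n)\|^2\le K\sum_{i>k}\lambda_{n,i}\to0 .$$

Passing from $\theta_n$ to $\theta_n'$ raises $z$ by $\frac12\|(P_n-P_n')(h-\mu_n)\|^2$. Hence $m$ and $C$ change by $O(\chi_n)$. By our choice of basis, $(I-P_n')C_nP_n'=P_n^\perp C_nP_n'$. Therefore

$$\chi_n/K\le F(\theta_n')-F(\theta_n)\le K\chi_n,\qquad g(\theta_n')\le g(\theta_n)+K\chi_n.\tag{10}$$

*Step 3: Absorb the discarded variance.* The pair $\theta_*$ is stationary, $F(\theta_*)=F_*$, and $C(\theta_*)=C_*$ is positive definite on the range of $P_*$. By (5), (LS) applies in the chart (4).

Put $\Delta_n=F(\theta_n')-F_*$. Because $F(\theta_n)>F_*$, (10) gives $\chi_n\le K\Delta_n$. Hence

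$$\Delta_n^\vartheta\le Kg(\theta_n')\le Kg(\theta_n)+K\Delta_n .$$

As $\Delta_n\to0$ and $\vartheta<1$, the last term can be absorbed on the left. Thus $(F(\theta_n)-F_*)^\vartheta\le\Delta_n^\vartheta\le Kg(\theta_n)$, as required. ∎

*Proof of Theorem 1.* Boundedness and rank follow from Lemma 1. Let $F_n=F(p^{(n)})$ and $E_n=\int_0^Tg(\Phi_\tau p^{(n)})^2d\tau$. By (8),

$$F_{n+1}\le F_n-E_n+K\epsilon_n .$$

So $F_n$ has a limit $F_\infty$, and $\sum E_n<\infty$. For a large constant $K_1$, the sequence $v_n=F_n-F_\infty+K_1\epsilon_n$ satisfies

$$v_n-v_{n+1}\ge a_n^2,\qquad\text{where }a_n=\sqrt{E_n+\epsilon_n}.$$

In particular, $v_n$ decreases strictly to zero.

At some point of the $n$th flow segment, $g^2\le E_n/T$, and there $F_n-E_n\le F\le F_n$. For large $n$, Lemma 3 gives $(F_n-E_n-F_\infty)_+^\vartheta\le Ka_n$. Since $2\vartheta>1$, it follows that $v_n^\vartheta\le Ka_n$. By concavity of $v\mapsto v^{1-\vartheta}$,

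$$a_n\le K\frac{v_n-v_{n+1}}{v_n^\vartheta}\le K(v_n^{1-\vartheta}-v_{n+1}^{1-\vartheta}).$$

Also $v_n-v_{n+1}\ge v_n^{2\vartheta}/K$, so $v_n=O(n^{-1/(2\vartheta-1)})$. Thus $\sum_{j\ge n}a_j=O(n^{-q})$ with $q=(1-\vartheta)/(2\vartheta-1)$.

By (8) and Cauchy–Schwarz, the displacement of $(P_t^\perp\mu_t,P_t)$ within block $n$ is at most $Ka_n$. This pair therefore converges at rate $n^{-q}$. So does the weighted mean $\bar\mu=\mathrm E[wh]/\kappa$, which is a Lipschitz function of it. Call its limit $\mu_\infty$.

Along the flow, $\dot\mu=\kappa(\bar\mu-\mu)$ with $\kappa\ge w_{\min}:=w(D^2/2)$. Hence

$$\|\mu_{2^{n+1}}-\mu_\infty\|\le e^{-Tw_{\min}}\|\mu_{2^n}-\mu_\infty\|+Kn^{-q}.$$

Together with (8), this gives the stated rate for all $t$. Finally, $m(\theta_\infty)=0$, and $E_n\to0$ gives $g(\theta_\infty)=0$. ∎

### 6.3. Proof for Theorem 2

Until Step 5, the numbers $\lambda_1,\dots,\lambda_l$ are not assumed to be ordered or leading.

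**Step 1: The frame diagonalizes $C_\infty$.** Put $M=Q^\top C_\infty Q$. On the $n$th flow segment, Theorem 1 and (7) give

$$\dot M=M\operatorname{sk}M-(\operatorname{sk}M)M+o(1).$$

This is a perturbed Toda flow [21], and we use its classical monotone function $\ell=\sum_k\sum_{i\le k}M_{ii}$. It satisfies $\dot\ell=2\sum_{i<j}(j-i)M_{ij}^2+o(1)$. Let $M_n$ and $\ell_n$ be the values at $p^{(n)}$, and let $o_n$ be the norm of the off-diagonal part of $M_n$. Since $M$ and $\dot M$ are bounded,

$$\ell_{n+1}\ge\ell_n+o_n^3/K-o(1).\tag{11}$$

The spectrum of $M_n$ tends to that of $C_\infty$ on the range of $P_\infty$. Only finitely many diagonal matrices have this spectrum. Fix a level different from their $\ell$-values.

If $\ell_n$ crossed this level downward infinitely often, (11) would force $\ell_n$ to tend to the level and $o_n\to0$ along the crossings. This is impossible. Hence $\ell_n$ converges, and (11) gives $o_n\to0$. Then $M_{n+1}-M_n\to0$, so $M_n$ converges to one diagonal matrix $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_l)\succeq0$. The same limit holds along the flow segments.

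**Step 2: The triangular factor.** Concatenate the flow segments. Apart from jumps $O(\epsilon_n)$ at intervals of length $T$,

$$\dot R=\Lambda R-RU+o(1),\qquad U=\mathcal{UT}(R^\top\Lambda R).$$

The jumps can be absorbed in the $o(1)$ term by linear interpolation. We prove $\Lambda R\to\Lambda$ column by column.

Suppose that this holds for the columns before $k$. Then $U_{jk}=\lambda_jR_{jk}+o(1)$ for $j<k$. For $i<k$ with $\lambda_i>0$, it follows that

$$\dot R_{ik}=-U_{kk}R_{ik}+o(1),\qquad U_{kk}\ge\lambda_iR_{ik}^2 .$$

So $R_{ik}\to0$, and $U_{kk}=\lambda_kR_{kk}^2+o(1)$. The diagonal of (7) now gives

$$\frac d{d\tau}\log R_{kk}=\lambda_k(1-R_{kk}^2)+o(1).$$

The jumps of $\log R_{kk}$ also tend to zero, because $R_{kk}\ge n^{-l}/K$ by Lemma 1. Thus $R_{kk}\to1$ if $\lambda_k>0$, which completes the induction.

Consequently $U\to\Lambda$ and $\dot R=\Lambda-R\Lambda+o(1)$, so $R\Lambda\to\Lambda$ as well. The sequence $p_t$ is precompact because $\mu_t$ and $P_t$ converge. It therefore approaches the compact set of equilibria

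$$Z=\{(\mu_\infty,Q,R)\in\mathcal B:\ QQ^\top=P_\infty,\ Q^\top C_\infty Q=\Lambda,\ \Lambda R=R\Lambda=\Lambda\}.$$

**Step 3: Linearization along $Z$.** Use (4) at $\theta_\infty$, with $Q_*$ taken from a point of $Z$. Write $Q=(Q_*+B)(I+B^\top B)^{-1/2}O$, where $O$ is orthogonal. For two close states near $Z$, define

$$d(p,\tilde p)=\big((\tilde\nu-\nu,\tilde B-B),\ \tilde\xi-\xi,\ \log(O^\top\tilde O),\ \tilde R-R\big).$$

This function is smooth, and its norm is comparable to $\|\tilde p-p\|$. Denote its last two blocks by $\Omega$ and $Y$. We compute the linearization of $\bar f$ at $p\in Z$ in these four blocks.

To first order, $z$ changes by $\delta z=-\langle r,\nu+By\rangle$. Using $m(\theta_\infty)=0$, we get

$$\dot\nu+Q_*\dot\xi=-\kappa(\nu+Q_*\xi)+\mathrm E[w'\,\delta z\,x],\qquad \dot B=C_\infty B-B\Lambda+\mathrm E[w'\,\delta z\,ry^\top].$$

The equation for $O$ does not involve $R$. At $\theta_\infty$ it reads $\dot O=O\operatorname{sk}(O^\top\Lambda O)$. The derivative of the $R$-equation in an upper triangular direction $Y$ is

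$$\Lambda Y-Y\Lambda-R\,\mathcal{UT}(Y^\top\Lambda+\Lambda Y)=-Y\Lambda-\Lambda\operatorname{diag}Y .$$

So the linearization is block lower triangular, with diagonal blocks

$$-\mathsf S,\qquad-\kappa I,\qquad\Omega_{jk}\mapsto(\lambda_j-\lambda_k)\Omega_{jk}\ \ (j>k),\qquad Y\mapsto-Y\Lambda-\Lambda\operatorname{diag}Y.\tag{12}$$

Their direct sum $J$ is self-adjoint and does not depend on $p\in Z$. Moreover, $d(p,\tilde p)\in\ker J$ for close points $p,\tilde p\in Z$.

Rescaling the norms of the four blocks leaves $J$ self-adjoint. It makes the off-diagonal blocks as small as we wish, uniformly on the compact set $Z$. Hence for every $\delta>0$ there are a rescaled norm $|\cdot|$ and $\rho>0$ such that

$$|d(\Phi p,\Phi\tilde p)-e^{TJ}d(p,\tilde p)|\le\delta|d(p,\tilde p)|\tag{13}$$

whenever $\operatorname{dist}(p,Z)\le\rho$ and $|d(p,\tilde p)|\le\rho$.

**Step 4: Unstable sets attract a thin set.** Suppose that $J$ has positive spectrum. By (5) and (12), $J$ is a nonpositive operator plus a compact one. So the top of its spectrum is an isolated eigenvalue. Split $d=d^++d^-$ along its eigenspace and the orthogonal complement. On the first, $e^{TJ}$ is multiplication by some $\varrho_+>1$. On the second, it has norm $\varrho_-<\varrho_+$. Choose $\delta$ with

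$$\varrho_+-4\delta>\max(1,\varrho_-+4\delta),$$

and then a small $\rho$ as in (13).

Let $0<\rho'<\rho$. Let $S_N$ be the set of initial values with $\operatorname{dist}(p^{(n)},Z)<\rho'$ for all $n\ge N$. For two such trajectories put $d_n=d(p^{(n)},\tilde p^{(n)})$. The function $d(p,\tilde p)$ is a smooth operator-valued function of $(p,\tilde p)$ applied to $\tilde p-p$. Thus (8), (9) and (13) give, for large $N$,

$$|d_{n+1}-e^{TJ}d_n|\le2\delta|d_n|\qquad\text{if }n\ge N\text{ and }|d_n|\le\rho.$$

Suppose that

$$0<|d_N|\le\rho,\qquad|d_N^-|\le|d_N^+|.\tag{14}$$

While $|d_n|\le\rho$, induction gives $|d_{n+1}^+|\ge(\varrho_+-4\delta)|d_n^+|$ and $|d_{n+1}^-|\le(\varrho_-+4\delta)|d_n^+|$. So there is a first $n$ with $|d_n|>\rho$. At that time $|d_n|\le2\varrho_+\rho$ and $|d_n^+|\ge\rho/2$.

On the other hand, the two states are within $\rho'$ of points of $Z$ whose $d$-difference lies in $\ker J$. Hence $|d_n^+|\le K\rho'$. If we fix $\rho'<\rho/(2K)$, then (14) is impossible.

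By Lemma 1, the map from initial values to $p^{(N)}$ is a local diffeomorphism. Therefore, for each $\omega\in S_N$, there are an integer $j\ge2$ and a vector $v$ in a fixed countable dense set of unit vectors such that

$$\omega+u\notin S_N\quad\text{whenever }0<\|u\|<1/j\text{ and }|\langle u,v\rangle|>(1-1/j)\|u\|.$$

Group the points of $S_N$ by $(j,v)$, and divide each group into countably many pieces of diameter less than $1/j$. Each piece is a Lipschitz graph over a subset of $v^\perp$, and so extends to a Lipschitz hypersurface. This standard covering argument shows that $S_N$ is thin.

The compact subsets of a separable metric space form a separable space in the Hausdorff metric. Hence countably many Hausdorff balls, with unstable centers $Z$ and radii $\rho'(Z)/2$, cover all the unstable sets. A trajectory approaching an unstable set starts in $S_N$ for one of these centers and all large $N$. All such initial values therefore form a thin set.

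**Step 5: Identification of the limit.** Outside this thin set, $J\preceq0$. By (12), $\mathsf S\succeq0$ and $\lambda_1\ge\dots\ge\lambda_l$.

Let $\lambda_{l+1}$ be the largest eigenvalue of $C_\infty$ on $\ker P_\infty$. Take $u,v$ as in part 3, and evaluate (5) at $\nu=0$, $B=vu^\top Q_*$. This gives the inequality in part 3. In particular $\lambda_l\ge\lambda_{l+1}$, so $\lambda_1,\dots,\lambda_l$ are the leading eigenvalues.

Since $C_\infty\succeq w_{\min}\operatorname{Cov}(G)$, (A2) gives $\lambda_l>0$. Thus $R_t\to I$, and part 2 follows from $\operatorname{dist}(p_t,Z)\to0$. For a simple eigenvalue the sign stabilizes, because the increments tend to zero. The almost sure statement follows from Fubini's theorem. ∎

### 6.4. Proof for Theorem 3

The operator $\mathsf S$ is nonnegative, injective and Fredholm, so $\sigma>0$. By (12), $\ker J$ consists of the skew matrices $\Omega$ that commute with $\Lambda$. On its orthogonal complement, $J\preceq-\sigma I$.

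For large $n$, let $\bar p\in Z$ minimize $|d(\bar p,p^{(n)})|$, and call the minimum $a_n$. Let $\Omega_0$ be the component of $d(\bar p,p^{(n)})$ in $\ker J$. Replacing the coordinate $O$ of $\bar p$ by $Oe^{\Omega_0}$ gives a point $\bar p'\in Z$, and

$$d(\bar p',\Phi p^{(n)})=d(\bar p,\Phi p^{(n)})-\Omega_0+O(a_n^2).$$

Since $\Phi\bar p=\bar p$ and $a_n\to0$, (13) and (8) yield

$$a_{n+1}\le(2^{-c\sigma}+2\delta)a_n+K\epsilon_n$$

for large $n$. Here $\delta>0$ is arbitrary. For either choice of $\epsilon_n$ in Lemma 2, it follows that $a_n=O(2^{-c\sigma'n}+\epsilon_n)$ for every $0<\sigma'<\sigma$.

Because $\bar f$ vanishes on $Z$, the displacement within block $n$ is at most $K(a_n+\epsilon_n)$. Summing over the blocks from $n$ onward proves convergence and both rates. ∎

### 6.5. Proofs for Propositions 1 and 2

*Proof of Proposition 1.* Changing the sign of a column commutes with (1), so it suffices to treat $\Gamma=(e_1,e_2)$. The averaged equation is $\dot\mu=m$, $\dot\Gamma=C\Gamma-\Gamma\,\mathcal{UT}(\Gamma^\top C\Gamma)$, with weights now computed from (3).

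Take $\mu=0$, $\gamma_1=e_1+a_1e_2$ and $\gamma_2=e_2+a_2e_1$. To first order,

$$w=1+2(a_1+a_2)\langle h,e_1\rangle\langle h,e_2\rangle,\qquad m=0,$$

$$C=\operatorname{diag}(4,1,0)+8(a_1+a_2)(e_1e_2^\top+e_2e_1^\top).$$

The linearization preserves this plane of perturbations and acts on it by

$$\dot a_1=5a_1+8a_2,\qquad\dot a_2=-a_1-a_2 .$$

The eigenvalues are $1$ and $3$, which proves instability.

Fix a data sequence satisfying (A3). Near the equilibrium, the proof of Lemma 2 applies in the coordinates $(\mu,\Gamma)\in\mathbb R^9$, with no remainder $e_t$. Split $\mathbb R^9$ into the generalized eigenspaces of maximal real part and the remaining ones. In an adapted norm, the linearized time-$T$ map expands the first part by at least $\varrho_+>1$ and has norm at most $\varrho_-<\varrho_+$ on the second.

Now apply the cone argument of Section 6.3, Step 4, with $d(p,\tilde p)=\tilde p-p$ and $Z$ a single point. For large $N$, the states at time $2^N$ whose continuations stay in a small fixed neighborhood of the equilibrium form a Lebesgue null set.

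Each update is an analytic map of $\mathbb R^9$. Its derivative tends to the identity when $\Gamma=0$ and $\|\mu\|\to\infty$. Its Jacobian determinant therefore vanishes only on a null set, and preimages of null sets are null. A union over $N$ and Fubini's theorem finish the proof. ∎

*Proof of Proposition 2. Step 1: The case $\alpha=0$.* Fix $P$ and use an eigenbasis of $\Sigma_\perp=P^\perp\Sigma P^\perp$ on $\ker P$. The density of $P^\perp h$ is even in each coordinate and nonincreasing in its absolute value.

Pair points by reflection in the hyperplane where the $i$th coordinate equals $\mu_i$. Paired points have equal weights, and their joint contribution to $-\mu_im_i$ is nonnegative. With unit weights the total is $\mu_i^2$. Hence

$$-\langle m,P^\perp\mu\rangle\ge w_{\min}\|P^\perp\mu\|^2.\tag{15}$$

At a stationary pair, therefore, $P^\perp\mu=0$. The weights are then even in $h$, so $\mu=0$. Spherical symmetry gives $\mathrm E[h\mid P^\perp h]=\Sigma P^\perp\Sigma_\perp^{-1}P^\perp h$, and thus

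$$0=PCP^\perp=P\Sigma P^\perp\,\Sigma_\perp^{-1}\,P^\perp CP^\perp .$$

The last factor is invertible on $\ker P$, so $P$ commutes with $\Sigma$.

Choose an eigenbasis of $\Sigma$ adapted to $P$. By sign symmetry, $\mathsf S$ is diagonal in the coordinates $\nu_j,B_{ji}$. The $\nu$-entries are positive by (15). Rotate a retained direction $e_i$ toward a discarded direction $e_j$ by an angle $\varphi$. In the law of $z$, this replaces $s_j$ by $s_j+(s_i-s_j)\sin^2\varphi$. The corresponding entry of $\mathsf S$ is therefore $(s_i-s_j)\mathrm E[w(z)u_j^2]$.

So the only stationary pair with $\mathsf S\succeq0$ is $\theta_0=(0,\sum_{i\le l}e_ie_i^\top)$, and there $\mathsf S\succ0$. At this pair $Ce_i=s_i\mathrm E[w(z)u_1^2]e_i$ for $i\le l$. These eigenvalues are distinct and decreasing.

*Step 2: Small $\alpha$.* The loss and the vector field $(m,P^\perp CP+PCP^\perp)$ change by $O(\alpha)$ in $C^2$, uniformly in $G_1$. The space of rank-$l$ pairs with $\mu\in\mathbb B$ is compact. Hence, for small $\alpha$, every stationary pair with $\mathsf S\succeq0$ is close to $\theta_0$.

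At $\theta_0$, the derivative of the unperturbed field is block triangular with invertible diagonal blocks $-\mathsf S$ and $-\kappa I$. By the inverse function theorem, the perturbed field has exactly one nearby zero $\theta_G$. It satisfies $\theta_G=\theta_0+O(\alpha)$, its Hessian is positive definite, and its $l$ retained eigenvalues remain distinct. Theorems 2 and 3 and perturbation of simple eigenvectors give the stated limits.

Finally, take a global minimizer of $F$ on this compact space. By concavity of $\Psi$, replacing $\mu$ by the weighted mean strictly lowers $F$ unless $P^\perp m=0$. So $P^\perp m=0$, and the replacement leaves the weights unchanged and makes $m=0$. The weighted mean is interior to $\mathbb B$, since $G_0$ has a density and $\alpha<1$. The resulting minimizer is therefore stationary with $\mathsf S\succeq0$, and so it equals $\theta_G$. ∎
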